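\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\LARGE Competing Mechanisms with Private Values and Budgets:\\[4pt]
An All-Pay Auction with Lottery Bids}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This note solves a competitive search market in which buyers have private
values and private budgets, and sellers may post arbitrary mechanisms. Our
starting point is \citet{SelcukA,SelcukB}. In his model every buyer values
the good at one, a share $\sigma$ of buyers have a low budget $b_l$, and
sellers choose among first-price, second-price and all-pay auctions. His main
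result is that, if $b_l>\sigma$, sellers pick the all-pay auction in the
unique symmetric equilibrium.

We keep his large market with identical sellers and Poisson arrivals. We
allow any joint distribution of values in $(0,1]$ and positive budgets, and
any menu of mechanisms that includes the following all-pay format, which we
call the \emph{lotto auction}: each buyer submits a lottery and pays its mean,
and the highest draw wins. We prove that it is always an equilibrium for every
seller to post this auction. All equilibria, symmetric or not, give the same
payoffs. In each of them almost every buyer whose budget binds pays her whole
budget, whether she wins or loses. For Selcuk's two types we obtain the
payoffs in closed form at all parameter values. When the lotto auction is
available, budgets leave payoffs unchanged if and only if $b_l$ is at least an
explicit threshold, and this threshold is below $\sigma/3$.

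\section{Model}

\emph{Environment.} There is a unit mass of sellers, each holding one object
that is worthless to him, and a mass $\lambda>0$ of buyers. Everyone is risk
neutral. A buyer privately knows her type $\theta=(v,b)$, where $v$ is her
value for an object and $b$ is the most she can ever pay. Types have an
arbitrary distribution $F$ on a Borel set
$\Theta\subset(0,1]\times(0,\infty)$, so atoms and correlation are allowed.
The \emph{two-type market} of \citet{SelcukA} has a low type $(1,b_l)$, with
$0<b_l<1$ and probability $\sigma\in(0,1)$, and a high type $(1,1)$.

Each seller commits to a mechanism from a menu $\mathcal{M}$, and then each
buyer visits one store. A mechanism is an anonymous game form. For every number
of visitors and profile of actions it determines, possibly at random, who gets
the object, if anyone, and what each visitor pays. An action is a complete
plan, so it may depend on anything the seller discloses. A buyer can use only
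actions that never make her pay more than $b$. Strategies and all other
functions below are measurable.

\emph{Demand Distribution.} As in \citet{BSW}, buyers cannot coordinate, and
arrivals are Poisson. Demand at a store is a finite measure $x$ on $\Theta$,
with total mass $|x|$. The visitors' types form a Poisson process with
intensity $x$, and so do the types of any one visitor's rivals. Given a
symmetric strategy, let $q(\theta)$ be the probability that type $\theta$ wins
and $t(\theta)$ her expected payment. The seller earns $\int t\,dx$. In every
mechanism
\begin{equation}
t(\theta)\le b
\qquad\text{and}\qquad
\int_A q\,dx\le 1-e^{-x(A)}\ \text{ for all Borel }A\subset\Theta .
\label{basic}
\end{equation}
The second inequality says that the object can go to a type in $A$ only if
such a type shows up. It is the Poisson form of the condition in
\citet{Border}.

\emph{Equilibrium.} Let $\Omega(\theta)\ge0$ be the market utility of type
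$\theta$. A \emph{response} to a mechanism is a demand $x$ together with a
symmetric strategy such that no type $\theta\in\Theta$ can get more than
$\Omega(\theta)$ at the store, and $x$-almost every type gets exactly
$\Omega(\theta)$ by following the strategy. An \emph{equilibrium} consists of
$\Omega$ and, for each seller $j\in[0,1]$, a mechanism in $\mathcal{M}$ and a
response to it with demand $x_j$, measurable in $j$, such that
\begin{itemize}
\item[(E1)] demands add up: $\int_0^1 x_j\,dj=\lambda F$;
\item[(E2)] every mechanism in $\mathcal{M}$ has a response, the one a
deviator expects, whose profit does not exceed any seller's profit.
\end{itemize}
An arbitrary game form may have no response at all, and we exempt such
mechanisms from (E2). We never exempt the lotto auction, so an equilibrium must
say how buyers would respond to it (Lemma \ref{dominance} gives conditions
under which a response exists automatically). An equilibrium is
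\emph{symmetric} if all sellers have the same mechanism and response.

\section{Auctions}

In the \emph{lotto auction} the number of visitors is not disclosed. Each
visitor names a probability distribution on $[0,\infty)$ and pays its mean,
which must be within her budget. The seller draws an independent \emph{score}
from each distribution. The highest score wins, and ties are broken uniformly.
There is no reserve price, and the rules do not involve $F$ or $\lambda$. A
degenerate distribution is an ordinary all-pay bid. A nondegenerate one lets a
poor buyer sometimes outrank a rich one without overspending.

To solve the auction we put a price on the probability of winning. A
\emph{schedule} is a convex, nondecreasing, Lipschitz function $P$ on $[0,1]$
with $P(0)=0$. Equivalently, $P(q)=\int(q-a)^+\mu(da)$ for a finite measure
$\mu$ on $[0,1]$. Define
\[
U_P(v,b)=\max\{vq-P(q):\ q\in[0,1],\ P(q)\le b\},
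\qquad
R(P)=\int_0^\infty P(e^{-y})\,dy,
\]
and let $D_P(v,b)$ be the set of maximizers in the first problem. A buyer who
expects $y$ rivals to outrank her wins with probability $e^{-y}$. Thus a store
owns a stock of ranks $y\ge0$, and $R(P)$ is what this stock is worth.

An \emph{assignment} for $x$ is a measure $\gamma$ on pairs
$(\theta,q)\in\Theta\times[0,1]$ whose first marginal is $x$. Put
\[
h(a)=\int_0^\infty(e^{-y}-a)^+dy=-\int_a^1\ln u\,du,
\qquad
Z_\gamma(a)=\int(q-a)^+d\gamma-h(a),
\]
and call $\gamma$ \emph{feasible} if $Z_\gamma\le0$ on $[0,1]$. The assignment
$\theta\mapsto q(\theta)$ made by any store is feasible. Indeed, applying
(\ref{basic}) to $A=\{q>a\}$ gives
$\int(q-a)^+dx\le\int_0^{x(A)}(e^{-y}-a)\,dy\le h(a)$. By Fubini's theorem,
every schedule $P$ and feasible $\gamma$ satisfy
\begin{equation}
\int P(q)\,d\gamma-R(P)=\int Z_\gamma\,d\mu\le0 .
\label{value}
\end{equation}
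We say that $P$ \emph{clears} $x$ if there is a feasible assignment $\gamma$
for $x$ with $q\in D_P(\theta)$ almost everywhere and
$\int P(q)\,d\gamma=R(P)$.

\begin{proposition}
\label{clearing}
Every demand $x$ is cleared by exactly one schedule. This schedule is zero on
$[0,e^{-|x|}]$ and strictly increasing on $[e^{-|x|},1]$. Every clearing
assignment satisfies $\int q\,d\gamma=1-e^{-|x|}$.
\end{proposition}

Uniqueness is the delicate part. A buyer's value limits the slope of the
schedule that she will accept, whereas her budget limits its level. If two
schedules cross repeatedly, the demands they induce need not be ordered. The
proof compares them rank by rank. It shows that a steeper slope at a given rank
goes with a weakly lower payment at that rank, and that this is impossible
unless the schedules agree.

\begin{proposition}
\label{lotto}
Lotto auction. Let $P$ clear $x$. The lotto auction with demand $x$ has a
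symmetric equilibrium, that is, a strategy that is a best reply to itself for
$x$-almost every type. In every such equilibrium the seller earns $R(P)$, and
the best payoff available to a visitor of any type $\theta$ is $U_P(\theta)$.
Moreover, the slope of $P$ is at most one.
\end{proposition}

Both proofs are in the Appendix. Contests in which players choose a
distribution with a given mean are known as General Lotto games
\citep{BellCover,Myerson,Hart}, and we borrow the format from that literature.
\citet{WC} study variants with costly means and with private means, and
\citet{KKR} combine costly effort with fair noise. The closest antecedent of
Proposition \ref{lotto} is \citet{FH}. They prove existence and uniqueness for
two players with exogenous random means, and they characterize the equilibrium
through concavity and the convex order, as we do. Here the mean is chosen,
subject to a private value and a private budget. Prices for probabilities go
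back to \citet{HZ}, the link between markets for rank and fair gambles appears
in \citet{BMW}, and convex price functions and majorization are used in
\citet{DM} and \citet{KMS}.

\section{Competitive Search}

We first bound the profit from an arbitrary mechanism.

\begin{lemma}
\label{bound}
Let $P$ be a schedule with $U_P\le\Omega$ on $\Theta$. Every response to every
mechanism yields a profit of at most $R(P)$. If a response with demand $x$
yields exactly $R(P)$, then $t=P(q)$, $q\in D_P(\theta)$ and $\Omega=U_P$ hold
$x$-almost everywhere, and $P$ clears $x$ with the store's own assignment.
\end{lemma}

\textbf{Proof of Lemma \ref{bound}.} Almost every visitor has
$vq-t=\Omega(\theta)$. If she had $t>P(q)$, then $P(q)<b$ by (\ref{basic}), and
so $U_P(\theta)\ge vq-P(q)>\Omega(\theta)$, a contradiction. Hence $t\le P(q)$
almost everywhere, and (\ref{value}) gives
\[
\int t\,dx\le\int P(q)\,dx\le R(P).
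\]
If the profit is $R(P)$, both inequalities are equalities. Then $P(q)=t\le b$
almost everywhere, and therefore
$\Omega(\theta)=vq-P(q)\le U_P(\theta)\le\Omega(\theta)$. The remaining claims
follow. $\blacksquare$

\begin{lemma}
\label{dominance}
For any $\Omega$, every response to the lotto auction is at least as profitable
as every response to any mechanism. The lotto auction has a response whenever
$\Theta$ is compact and $\Omega$ is continuous and strictly positive.
\end{lemma}

\textbf{Proof of Lemma \ref{dominance}.} Take a response to the lotto auction
and let $P$ clear its demand. The strategy in a response is a symmetric
equilibrium of the auction. By Proposition \ref{lotto} the profit is $R(P)$,
and each type can obtain $U_P(\theta)$ at this store. Hence $U_P\le\Omega$, and
Lemma \ref{bound} applies. The existence claim, which we do not use below, is
proved in the Appendix. $\blacksquare$

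\medskip

A seller can therefore choose his mechanism without knowing what his rivals
offer. Let $P^*$ be the schedule that clears $\lambda F$. We say that the
budget of type $(v,b)$ \emph{binds} if
$U_{P^*}(v,b)<\max_{q\in[0,1]}\{vq-P^*(q)\}$. Our main result follows.

\begin{theorem}
\label{main}
Take any $\lambda>0$, any distribution $F$ on $(0,1]\times(0,\infty)$, and any
menu that contains the lotto auction.
\begin{itemize}
\item[(i)] There is a symmetric equilibrium in which all sellers post the lotto
auction. In it, no response to any mechanism gives a deviator a higher profit.
\item[(ii)] In every equilibrium, symmetric or not, $\Omega=U_{P^*}$ holds
$F$-almost everywhere. Each seller earns $R(P^*)$, expects $\lambda$ visitors,
and sells whenever he has one.
\item[(iii)] In every equilibrium, almost every buyer whose budget binds pays
exactly her budget with probability one, although she loses with positive
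probability.
\end{itemize}
\end{theorem}

\textbf{Proof of Theorem \ref{main}.} (i) Set $\Omega=U_{P^*}$ and
$x_j=\lambda F$, and let buyers play an equilibrium from Proposition
\ref{lotto}. This is a response to the lotto auction, it satisfies (E1), and it
yields $R(P^*)$. By Lemma \ref{bound} no response to any mechanism yields more.

(ii) Take any equilibrium. Consider the response to the lotto auction given by
(E2), and let $P$ clear its demand. As in the proof of Lemma \ref{dominance},
$U_P\le\Omega$ and this response yields $R(P)$. Each seller earns at least
$R(P)$ by (E2) and at most $R(P)$ by Lemma \ref{bound}. The equality case of
that lemma shows that $P$ clears each $x_j$ with the assignment $\gamma_j$ of
store $j$, and that $\Omega=U_P$ holds $x_j$-almost everywhere.

Now let $\gamma=\int_0^1\gamma_j\,dj$. By (E1) this is an assignment for
$\lambda F$. It is feasible, since $Z_\gamma=\int_0^1Z_{\gamma_j}dj$. It is
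concentrated on $\{q\in D_P(\theta)\}$, and $\int P(q)\,d\gamma=R(P)$. So $P$
clears $\lambda F$, and $P=P^*$ by Proposition \ref{clearing}. This gives the
payoffs. By the same proposition the largest zero of $P^*$ equals both
$e^{-|x_j|}$ and $e^{-\lambda}$. Thus $|x_j|=\lambda$, and store $j$ sells with
probability $\int q\,d\gamma_j=1-e^{-\lambda}$, which is the probability that
it has a visitor.

(iii) At each store almost every visitor has $q\in D_{P^*}(\theta)$ and
$t=P^*(q)$. If $P^*(q)<b$, then $q$ is a local maximizer of the concave
function $vq-P^*(q)$ on $[0,1]$. It is then a global maximizer, and the budget
does not bind. So a binding budget implies $t=b$. A payment that never exceeds
$b$ and has mean $b$ equals $b$ with probability one. Finally, for $A=\{q=1\}$,
(\ref{basic}) reads $x_j(A)\le1-e^{-x_j(A)}$, which forces $x_j(A)=0$.
$\blacksquare$

\medskip

Without budgets, \citet{McAfee} and \citet{Peters} show that competing sellers
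post second-price auctions with reserve price equal to cost; see also
\citet{EK}. Theorem \ref{main} is a counterpart for private budgets.
\citet{Selcuk17,SelcukA} studies such competition with two budget levels and a
short list of formats. For a single seller, the idea that charging losers
relaxes budget constraints is familiar from \citet{CG}, \citet{LR} and
\citet{PV}. Part (iii) shows that competition makes such charges necessary as
soon as a positive mass of budgets bind.

We now return to identical values. Write $\pi(x)=1-e^{-x}-xe^{-x}$. With $v=1$
and no budget constraints, buyers earn $e^{-\lambda}$ and sellers earn
$\pi(\lambda)$. The next result says exactly when budgets leave these payoffs
intact.

\begin{proposition}
\label{irrelevance}
Let the menu contain the lotto auction, let $v=1$ for all buyers, and let $B$
be the quantile function of budgets. If
\begin{equation}
\int_0^uB(s)\,ds\ \ge\ \int_0^u\left(e^{-\lambda(1-s)}-e^{-\lambda}\right)ds
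\quad\text{for all }u\in[0,1],
\label{sosd}
\end{equation}
then in every equilibrium almost all buyers earn $e^{-\lambda}$ and sellers
earn $\pi(\lambda)$. If (\ref{sosd}) fails, then in every equilibrium sellers
earn strictly less, and buyers on average earn strictly more.
\end{proposition}

For the two-type market put $\lambda_h=(1-\sigma)\lambda$ and
\[
b^*=e^{-\lambda}\left(\frac{e^{\sigma\lambda}-1}{\sigma\lambda}-1\right),
\qquad
b^{**}=1-\frac{\sigma\lambda}{e^{\sigma\lambda}-1},
\qquad
\kappa=\min\left\{1,\frac{b_l}{b^*}\right\}.
\]
By \emph{Selcuk's formats} we mean the first-price, second-price and all-pay
auctions of \citet{SelcukA}. In these, visitors know their number before
bidding, and a lone visitor is offered the object at a reserve price
$r\in[0,1]$.

\begin{proposition}
\label{twotype}
Consider the two-type market with a menu that contains the lotto auction.
\begin{itemize}
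\item[(i)] In every equilibrium the payoffs of low types, high types and
sellers are
\begin{gather*}
\Omega_l=e^{-\lambda}+(1-\kappa)b^*,\qquad
\Omega_h=\kappa e^{-\lambda}+(1-\kappa)e^{-\lambda_h},\\
\Pi=\kappa\,\pi(\lambda)+(1-\kappa)\,\pi(\lambda_h).
\end{gather*}
These equal the payoffs without budget constraints if and only if
$b_l\ge b^*$. Moreover, $b^*<\sigma/3$.
\item[(ii)] If the menu contains all mechanisms, an equilibrium in which losers
never pay exists if and only if $b_l\ge b^{**}$.
\item[(iii)] If the menu contains Selcuk's formats, no symmetric equilibrium
uses his first-price or second-price auction. A symmetric equilibrium with his
all-pay auction exists if and only if $b_l\ge\sigma$, and it has $r=0$.
\end{itemize}
\end{proposition}

Both propositions are proved in the Appendix. The equilibrium found by
\citet{SelcukA} thus survives deviations to arbitrary mechanisms, and on the
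enlarged menu $\sigma$ is the exact cutoff for his format. Other mechanisms
sustain the same payoffs at much lower budgets. For example, let $\lambda=1$
and $\sigma=1/2$. His all-pay auction needs $b_l\ge0.5$, mechanisms that charge
only the winner need $b_l\ge b^{**}\approx0.229$, and the lotto auction needs
$b_l\ge b^*\approx0.109$.

\section{Conclusion}

In a large market with identical sellers and Poisson arrivals, a single all-pay
format is an equilibrium for every distribution of bounded positive values and
positive budgets. Once sellers can use it, equilibrium payoffs are unique and do
not depend on what else is on the menu. The uniqueness result does need the
lotto auction to be available, which requires sellers to commit to fair draws.
We have not characterized the game in which sellers are confined to Selcuk's
three formats and $b_l<\sigma$.

\pagebreak

\section{Appendix}

We use the Kakutani--Fan--Glicksberg theorem \citep{Glicksberg}: a
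correspondence from a nonempty compact convex subset of a locally convex
Hausdorff space to itself has a fixed point if its graph is closed and its
values are nonempty and convex. We also use two coupling results for bounded
random variables $\xi$ and $\eta$; see \citet{Strassen} and
\citet[Sections 3.A and 4.A]{SS}.
\begin{itemize}
\item[(S1)] If $\E\xi=\E\eta$ and $\E(\eta-a)^+\le\E(\xi-a)^+$ for all real
$a$, then $\xi$ and $\eta$ can be coupled so that $\E[\xi\mid\eta]=\eta$.
\item[(S2)] They can be coupled so that $\E[\xi\mid\eta]\le\eta$ if and only if
their quantile functions satisfy $\int_0^uF_\xi^{-1}\le\int_0^uF_\eta^{-1}$ for
all $u\in[0,1]$.
\end{itemize}

\noindent\textbf{Proof of Proposition \ref{clearing}.} Write $X=|x|$. If $X=0$,
clearing means $R(P)=0$, that is, $P=0$. So let $X>0$.

\begin{itemize}
\item \textbf{Existence and shape}
\end{itemize}

1A. We use the familiar device of an auctioneer who maximizes the value of
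excess demand. Regard $x$ as a measure on the Polish space
$(0,1]\times(0,\infty)$. Let $M$ be the set of measures of mass $2$ on $[0,1]$,
and let $\Gamma$ be the set of assignments for $x$. Both are convex, and by
Prokhorov's theorem both are compact and metrizable under weak convergence.

Write $P_\mu$ for the schedule generated by $\mu$. If $\mu_n\to\mu$, then
$P_{\mu_n}\to P_\mu$ uniformly, because these functions converge pointwise and
are $2$-Lipschitz. The budget set $\{q:P_\mu(q)\le b\}$ is continuous in
$(\mu,b)$, because $P_\mu$ is convex and $P_\mu(0)=0<b$. By the maximum theorem
$U_{P_\mu}(\theta)$ is continuous in $(\mu,\theta)$, and the set
$\{(\mu,\theta,q):q\in D_{P_\mu}(\theta)\}$ is closed.

Map $(\mu,\gamma)\in M\times\Gamma$ to the set of pairs
$(\mu',\gamma')\in M\times\Gamma$ such that $\mu'$ maximizes
$\int Z_\gamma\,d\mu'$ and $\gamma'$ is concentrated on
$\{q\in D_{P_\mu}(\theta)\}$. The values are convex. They are nonempty, since
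$\theta\mapsto\max D_{P_\mu}(\theta)$ is measurable. The graph is closed,
because $\int Z_\gamma\,d\mu'$ is jointly continuous and each point in the
support of a weak limit is a limit of points in the supports along the
sequence. Hence there is a fixed point $(\mu,\gamma)$.

1B. At this fixed point every element of $\supp\mu$ maximizes the continuous
function $Z_\gamma$. Let $a^*=\max\supp\mu$. To the right of $a^*$ the slope of
$P_\mu$ is $2$, which exceeds every value, so nobody demands more than $a^*$.
Therefore
\[
\max Z_\gamma=Z_\gamma(a^*)=-h(a^*)\le0=Z_\gamma(1).
\]
It follows that $Z_\gamma\le0$ and $\int Z_\gamma\,d\mu=0$. By (\ref{value}),
$P_\mu$ clears $x$.

1C. Now let $P$ be any schedule that clears $x$, with measure $\mu$ and
clearing assignment $\gamma$, and write $Z=Z_\gamma$. Since $Z$ is continuous
and nonpositive and $\int Z\,d\mu=0$, it vanishes on $\supp\mu$. Let $a_0$ be
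the largest zero of $P$. Then $a_0\in\supp\mu\cup\{1\}$, so $Z(a_0)=0$. Every
buyer demands at least $a_0$, because $v>0$. We have
\[
Z(a)=\int_a^1\left[\gamma(q>u)+\ln u\right]du .
\]
If $a_0>e^{-X}$, the integrand equals $X+\ln u>0$ on $(e^{-X},a_0)$. If
$a_0<e^{-X}$, it is at most $X+\ln u<0$ on $(a_0,e^{-X})$. In both cases
$Z(e^{-X})>Z(a_0)=0$, contradicting feasibility. So $a_0=e^{-X}$, and by
convexity $P$ is strictly increasing from there on. As $q\ge e^{-X}$ almost
everywhere, the equation $Z(e^{-X})=0$ reduces to $\int q\,d\gamma=1-e^{-X}$.

\begin{itemize}
\item \textbf{Uniqueness}
\end{itemize}

1D. Keep $P$ and $\gamma$ as in 1C, and order buyers by their winning
probability. For $y\in(0,X)$ let
\[
Q(y)=\sup\{a:\gamma(q\ge a)\ge y\}.
\]
The function $Q$ is nonincreasing and satisfies $\gamma(q\ge Q(y))\ge y$. Its
distribution under Lebesgue measure is that of $q$ under $\gamma$. Define
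\[
p(y)=P(e^{-y}),\qquad \tau(y)=P(Q(y)),\qquad w(y)=P'(e^{-y}),
\]
using the right derivative at kinks. These are the price of rank $y$, the
payment of the buyer in position $y$, and the slope at rank $y$. Note that $w$
is bounded, nonnegative and nonincreasing.

For every schedule $\phi$ and every $y\in[0,X]$,
\begin{equation}
\int_0^y\phi(Q(u))\,du\le\int_0^y\phi(e^{-u})\,du .
\label{major}
\end{equation}
To see this, put $c=\phi(e^{-y})$. The left side is at most
$cy+\int(\phi(q)-c)^+d\gamma$. Since $(\phi-c)^+$ is a schedule, (\ref{value})
bounds this by $cy+R((\phi-c)^+)$, which is the right side.

With $\phi=P$, (\ref{major}) says that $\int_0^y(p-\tau)\ge0$ for all $y$. If
$g$ is bounded, nonnegative and nonincreasing, then
$g=\int_0^\infty\mathbf{1}\{g>k\}\,dk$ and each set $\{g>k\}$ is an initial
interval. Hence, for all such $g$,
\begin{equation}
\int_0^Xg\,(p-\tau)\,dy\ge0 .
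\label{ineq}
\end{equation}

1E. We claim that
\begin{equation}
\int_0^Xw\,(p-\tau)\,dy=0,
\label{slack}
\end{equation}
and that for almost every $y$
\begin{equation}
0<Q(y)<1\ \text{ and }\ P\text{ is differentiable at }Q(y)
\text{ with derivative }w(y).
\label{slope}
\end{equation}
Let $J=\{y\in[0,X]:Z(e^{-y})=0\}$. This set is closed and contains $0$ and $X$.
Fix $y\in J$, put $a=e^{-y}$, and let $n$ be either $\gamma(q>a)$ or
$\gamma(q\ge a)$. By (\ref{major}) with $\phi(q)=q$,
\[
h(a)=\int_0^n(Q(u)-a)\,du\le\int_0^n(e^{-u}-a)\,du\le h(a).
\]
The last inequality is strict unless $n=y$. So both choices of $n$ equal $y$,
and for every $y\in J$
\begin{equation}
Q>e^{-y}\text{ on }(0,y),\qquad Q<e^{-y}\text{ on }(y,X),\qquad
\int_0^yQ(u)\,du=\int_0^ye^{-u}du .
\label{contact}
\end{equation}

Let $(y_1,y_2)$ be a component of $[0,X]\setminus J$. The interval
$I=(e^{-y_2},e^{-y_1})$ does not meet $\supp\mu$, so $P$ is affine on $I$ and
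$w$ is constant on $(y_1,y_2)$. By (\ref{contact}), on $(y_1,y_2)$ the
functions $Q(y)$ and $e^{-y}$ both take values in $I$ and have the same
integral. Hence (\ref{slope}) holds on $(y_1,y_2)$, and
$\int_{y_1}^{y_2}w\,(p-\tau)\,dy=0$.

All but countably many points $y\in J$ are limits of points of $J$ from both
sides. At such a point (\ref{contact}) gives $Q(y)=e^{-y}$, and so
$\tau(y)=p(y)$. Since $P$ has at most countably many kinks, (\ref{slope}) holds
almost everywhere on $J$ as well. Adding up over $J$ and the components gives
(\ref{slack}).

1F. Suppose that $P_1$ and $P_2$ both clear $x$, and index the objects above
accordingly. We claim that
\begin{equation}
(w_1-w_2)(\tau_1-\tau_2)\le0\quad\text{almost everywhere.}
\label{mono}
\end{equation}
Otherwise, after relabelling, there is a $y$ at which (\ref{slope}) holds for
both schedules, $w_1(y)>w_2(y)$ and $\tau_1(y)>\tau_2(y)$. Let
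\[
A=\{(v,b)\in\Theta:\ v\ge w_1(y),\ b\ge\tau_1(y)\}.
\]
Consider a buyer who demands at least $Q_1(y)$ under $P_1$. She can afford
$\tau_1(y)$. Her value is at least $P_1'(Q_1(y))=w_1(y)$, since otherwise she
would gain by demanding less. So her type is in $A$, and therefore $x(A)\ge y$.

Next choose $a\in(Q_2(y),1)$ so close to $Q_2(y)$ that $P_2(a)<\tau_1(y)$ and
the left derivative of $P_2$ at $a$ is below $w_1(y)$. Under $P_2$ every type
in $A$ can afford $a$, and her objective is strictly increasing on $[0,a]$. She
therefore demands at least $a$. Thus $\gamma_2(q\ge a)\ge x(A)\ge y$, which
gives $Q_2(y)\ge a$, a contradiction.

1G. Apply (\ref{ineq}) to each schedule, with $g$ equal to the other schedule's
$w$, and use (\ref{slack}). This gives
\[
\int_0^X(w_1-w_2)(p_1-\tau_1)\,dy\le0\le\int_0^X(w_1-w_2)(p_2-\tau_2)\,dy .
\]
Put $\delta=p_1-p_2$. Subtracting and using (\ref{mono}),
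\[
\int_0^X(w_1-w_2)\,\delta\,dy\le\int_0^X(w_1-w_2)(\tau_1-\tau_2)\,dy\le0 .
\]
The function $\delta$ is Lipschitz, $\delta(X)=0$ by 1C, and
$w_1-w_2=-e^y\delta'$ almost everywhere. Integration by parts yields
\[
\int_0^X(w_1-w_2)\,\delta\,dy=-\int_0^Xe^y\delta\,\delta'\,dy
=\frac12\,\delta(0)^2+\frac12\int_0^Xe^y\delta^2\,dy .
\]
Hence $\delta=0$, that is, $P_1=P_2$ on $[e^{-X},1]$. Both schedules vanish
below $e^{-X}$, so they coincide. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{lotto}.} If $X=|x|=0$, then $P=0$
and a visitor wins for free, so the claims hold. Let $X>0$.

\begin{itemize}
\item \textbf{Construction of an equilibrium}
\end{itemize}

2A. Let $\gamma$ be a clearing assignment, draw $(\theta,q)$ from $\gamma/X$,
and let $Y$ be uniform on $[0,X]$. By 1C, $q$ and $e^{-Y}$ lie in $[e^{-X},1]$
and have the same mean. Feasibility gives $\E(q-a)^+\le\E(e^{-Y}-a)^+$ for
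$a\in[e^{-X},1]$, and hence for all real $a$. By (S1) there is a random
variable $\tilde q$, distributed as $e^{-Y}$, with $\E[\tilde q\mid q]=q$. We
take it to be independent of $\theta$ given $q$. Jensen's inequality gives
$\E[P(\tilde q)\mid q]\ge P(q)$. Both sides have mean $R(P)/X$, so they are
equal almost surely.

Let type $\theta$ name the conditional distribution of $P(\tilde q)$ given
$\theta$. For almost every type its mean is $\E[P(q)\mid\theta]\le b$; the
remaining types bid zero. The aggregate distribution of scores has no atoms,
and for $u\in[e^{-X},1]$ the expected number of scores above $P(u)$ is
$-\ln u$. So the probability $W(s)$ of winning with score $s$ is the inverse of
$P|_{[e^{-X},1]}$ for $s\le P(1)$, and is one for larger $s$. This function is
concave. A lottery with mean $t\le b$ therefore yields at most
$vW(t)-t\le U_P(\theta)$. The proposed lottery yields
\[
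\E[v\tilde q-P(\tilde q)\mid\theta]=\E[vq-P(q)\mid\theta]=U_P(\theta),
\]
so it is a best reply.

\begin{itemize}
\item \textbf{Payoffs in an arbitrary symmetric equilibrium}
\end{itemize}

2B. Randomizing over lotteries is equivalent to naming their mixture, so we may
assume that each type names one lottery. Let $\nu$ be the intensity measure of
scores, and let $W(s)$ be the probability of winning with score $s$. Define
\[
\hat W(t)=\sup\{\E W(S):\ S\ge0,\ \E S=t\}.
\]
This function is concave, with $W\le\hat W\le1$ and $\hat W(0)=W(0)$. Being
concave and bounded on $[0,\infty)$, it is nondecreasing, and it is continuous
on $(0,\infty)$. A best reply $S$ with mean $t$ must satisfy
$\E W(S)=\hat W(t)$. If $t>0$ and $\ell$ is any supporting line of $\hat W$ at
$t$, then $W\le\hat W\le\ell$ and $\E\ell(S)=\hat W(t)$. Hence
\begin{equation}
W(S)=\hat W(S)=\ell(S)\quad\text{almost surely.}
\label{line}
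\end{equation}
If $t=0$ then $S=0$. It follows that $W=\hat W$ holds $\nu$-almost everywhere.

2C. The measure $\nu$ has no atoms. At an atom $s$ we would have $W(s+)>W(s)$.
A best reply with positive mean puts no mass on $s$, by (\ref{line}) and
$\ell(s)\ge W(s+)$. A reply with mean zero puts mass on $s$ only if $s=0$, and
then a small positive bid is affordable and strictly better. So no best reply
puts mass on $s$, a contradiction.

Thus $W(s)=e^{-\nu((s,\infty))}$ is continuous, and $W=\hat W$ on
$\supp\nu\cup\{0\}$. Take any other point $s$. If no point of the support lies
above $s$, then $W(s)=1\ge\hat W(s)$. Otherwise let $s'$ be the smallest such
point; then $W(s)=W(s')=\hat W(s')\ge\hat W(s)$. Hence $W=\hat W$ everywhere,
and $W$ is concave.

2D. A best reply with mean $t>0$ yields $vW(t)-t$. Since a slightly lower
degenerate bid is no better, the left derivative of $W$ at $t$ is at least
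$1/v\ge1$. We can therefore take $\ell$ in (\ref{line}) with slope at least
one. So $W$ has a supporting line of slope at least one at $\nu$-almost every
point. By concavity its slope is at least one on all of $[0,\bar s)$, where
$\bar s=\sup\supp\nu$. In particular $\bar s\le1$, and $W$ maps $[0,\bar s]$
bijectively onto $[e^{-X},1]$. Its inverse, extended by zero to $[0,e^{-X}]$,
is a schedule $\tilde P$ with slope at most one.

2E. The best payoff of any type is
$\max_{0\le t\le b}\{vW(t)-t\}=U_{\tilde P}(\theta)$. For almost every type the
equilibrium outcome satisfies $q=W(t)\in D_{\tilde P}(\theta)$ and
$t=\tilde P(q)$. Each buyer pays the mean of her score, so
\[
\int\tilde P(q)\,dx=\int t\,dx=\int s\,d\nu=\int\tilde P(W(s))\,d\nu
=\int_0^X\tilde P(e^{-y})\,dy=R(\tilde P).
\]
The fourth equality holds because $s\mapsto\nu((s,\infty))$ carries the
atomless measure $\nu$ to Lebesgue measure on $[0,X]$. The assignment of a
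store is always feasible, so $\tilde P$ clears $x$. By Proposition
\ref{clearing}, $\tilde P=P$. This proves the claims about payoffs and, since
an equilibrium exists by 2A, the bound on the slope. $\blacksquare$

\bigskip

\noindent\textbf{Proof of the existence claim in Lemma \ref{dominance}.} Let
$\varepsilon=\min\Omega>0$ and fix $K>1/\varepsilon$. Repeat 1A with two
changes. Let $\Gamma$ be the compact convex set of all measures on
$\Theta\times[0,1]$ of mass at most $K$. Require $\gamma'$ not only to be
concentrated on $\{q\in D_{P_\mu}(\theta)\}$, but also to maximize
$\int(U_{P_\mu}-\Omega)\,d\gamma'$ over $\Gamma$. The integrand is continuous
in $(\mu,\theta)$ and does not depend on $q$. So the correspondence still has a
closed graph and nonempty convex values.

Let $(\mu,\gamma)$ be a fixed point, and let $x$ be the first marginal of
$\gamma$. By 1B, $P=P_\mu$ clears $x$. If $U_P>\Omega$ somewhere, then $|x|=K$
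and almost every buyer has $q\ge U_P(\theta)>\varepsilon$. This gives
$\int q\,d\gamma>1=h(0)$, contradicting feasibility. So $U_P\le\Omega$. Because
$\Gamma$ contains the zero measure, equality holds $x$-almost everywhere. The
demand $x$, together with a strategy from Proposition \ref{lotto}, is a
response. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{irrelevance}.} Let
$P_0(q)=(q-e^{-\lambda})^+$, so that $U_{P_0}=e^{-\lambda}$ and
$R(P_0)=\pi(\lambda)$. The schedule $P^*$ vanishes at $e^{-\lambda}$ and has
slope at most one, so $P^*\le P_0$. If $P^*\ne P_0$, then
$R(P^*)<\pi(\lambda)$. Total surplus is $1-e^{-\lambda}$ by Theorem
\ref{main}(ii), so buyers then earn more than $e^{-\lambda}$ on average. It
remains to show that $P_0$ clears $\lambda F$ if and only if (\ref{sosd})
holds.

Replacing $b$ by $\min\{b,1\}$ affects neither $D_{P_0}$ nor the validity of
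(\ref{sosd}), whose right-hand integrand is below one. So we may take budgets
to be bounded. Let $S=e^{-Y}-e^{-\lambda}$, with $Y$ uniform on $[0,\lambda]$.
Its quantile function is that integrand. By (S2), condition (\ref{sosd}) holds
if and only if $S$ and $b$ can be coupled so that $\E[S\mid b]\le b$.

If $P_0$ clears $\lambda F$, the score $P_0(\tilde q)$ in 2A provides such a
coupling. Conversely, given a coupling, assign $q=e^{-\lambda}+\E[S\mid b]$ to
budget $b$. Then $q\in[e^{-\lambda},1]$ and $P_0(q)\le b$, so
$q\in D_{P_0}(1,b)$. By Jensen's inequality
$\lambda\E(q-a)^+\le\lambda\E(e^{-Y}-a)^+\le h(a)$, so the assignment is
feasible. Finally $\lambda\E P_0(q)=\lambda\E S=R(P_0)$. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{twotype}.} (i) Let
\[
P(q)=\kappa\,(q-e^{-\lambda})^++(1-\kappa)\,(q-e^{-\lambda_h})^+ .
\]
Assign to high and low types the averages of $e^{-y}$ over $[0,\lambda_h]$ and
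$[\lambda_h,\lambda]$ respectively:
\[
q_h=\frac{1-e^{-\lambda_h}}{\lambda_h},\qquad
q_l=\frac{e^{-\lambda_h}-e^{-\lambda}}{\sigma\lambda}=e^{-\lambda}+b^* .
\]
This assignment is feasible by Jensen's inequality. It satisfies
$\int P(q)\,d\gamma=R(P)$, because $P$ is affine on
$[e^{-\lambda},e^{-\lambda_h}]$ and on $[e^{-\lambda_h},1]$.

The function $q-P(q)$ is nondecreasing, and it is constant on
$[e^{-\lambda_h},1]$. So high types, who can afford any $q$, demand $q_h$. If
$\kappa=1$, the function is constant on $[e^{-\lambda},1]$ and
$P(q_l)=b^*\le b_l$. If $\kappa<1$, then $P(q_l)=b_l$, so $q_l$ is the most a
low type can afford. In both cases low types demand $q_l$. Hence $P=P^*$. The
formulas are $q_l-P(q_l)$, $q_h-P(q_h)$ and $R(P)$, and they apply to every
equilibrium by Theorem \ref{main}(ii). Since $\pi(\lambda_h)<\pi(\lambda)$,
they equal the unconstrained payoffs exactly when $\kappa=1$.

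For the bound on $b^*$, note that
\[
b^*=e^{-\lambda}\sum_{k\ge1}\frac{(\sigma\lambda)^k}{(k+1)!}
<\sigma e^{-\lambda}\sum_{k\ge1}\frac{\lambda^k}{(k+1)!}
=\sigma\,\frac{\pi(\lambda)}{\lambda}.
\]
The ratio $\pi(\lambda)/\lambda$ tends to zero as $\lambda\to0$ and as
$\lambda\to\infty$. At its maximum the first-order condition reads
$e^\lambda=1+\lambda+\lambda^2$, and the ratio equals
$\lambda/(1+\lambda+\lambda^2)\le1/3$.

(ii) Note that $b^{**}=1-e^{-\lambda}/q_l=b^*/q_l>b^*$. Suppose that losers
never pay in some equilibrium. If $\kappa<1$, then $\Omega_l<\Omega_h$, so the
low budget binds, contradicting Theorem \ref{main}(iii). So $\kappa=1$. At each
store that low types visit they have $q-e^{-\lambda}=t\le b_lq$, that is,
$(1-b_l)q\le e^{-\lambda}$. Total sales are $1-e^{-\lambda}$. By (\ref{basic}),
(E1) and Jensen's inequality, high types obtain at most $1-e^{-\lambda_h}$ of
them. The average winning probability of low types is therefore at least $q_l$.
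Hence $(1-b_l)q_l\le e^{-\lambda}$, which is $b_l\ge b^{**}$.

Conversely, let $b_l\ge b^{**}$, so that $P^*=P_0$. Let every seller ask each
visitor to offer one of the two prices $1-e^{-\lambda}/q_h$ and
$1-e^{-\lambda}/q_l=b^{**}$. The highest offer wins, ties are broken uniformly,
and only the winner pays her offer. With demand $\lambda F$, let high types
offer the first price and low types the second. The two offers win with
probabilities $q_h$ and $q_l$, and each yields $e^{-\lambda}$. So this is a
response at $\Omega=U_{P^*}$, and its profit is $\pi(\lambda)=R(P^*)$. By
Theorem \ref{main}(i), (E2) holds at this $\Omega$ and this profit.

(iii) In a symmetric equilibrium each visitor is a low type with probability
$\sigma$. Suppose first that $b_l<b^*$. By Theorem \ref{main}(iii), low types
pay $b_l$ whatever the number $n$ of visitors. Given $n$, however, a low type
wins with probability at most $1/(n\sigma)$. In Selcuk's formats she knows $n$,
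and when $n>1/(\sigma b_l)$ she does better by bidding zero. So none of the
three formats is used in a symmetric equilibrium.

Now let $b_l\ge b^*$, so that both types must earn $e^{-\lambda}$. By
\citet[Remark 1 and Proposition 2]{SelcukA}, each format has a symmetric
bidding equilibrium with $n\ge2$ visitors, and the equilibrium payoffs of high
and low types are
\[
\begin{array}{lll}
\text{first or second price:} & u_h(n)=\sigma^{n-1}(1-b_l), &
u_l(n)=\sigma^{n-1}(1-b_l)/n,\\[3pt]
\text{all-pay:} & u_h(n)=(\sigma^{n-1}-b_l)^+, &
u_l(n)=(\sigma^{n-1}/n-b_l)^+.
\end{array}
\]
A lone high type also does at least as well as a lone low type. Thus
$u_h(n)\ge u_l(n)$ for all $n$. The inequality is strict at $n=2$ in the
first-price and second-price auctions, and in the all-pay auction if
$b_l<\sigma$. These cases give $\Omega_h>\Omega_l$ and are ruled out.

Finally let $b_l\ge\sigma$, which implies $b_l>b^*$. The all-pay auction gives
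high types $e^{-\lambda}(1-r)$, so $r=0$ is necessary. With $r=0$ both types
earn $e^{-\lambda}$ and the seller earns $\pi(\lambda)=R(P^*)$. As in (ii),
this is an equilibrium. $\blacksquare$

\end{document}
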